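# Structured Comp-Sum Losses on Factor Graphs: Consistency Guarantees without Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\mathcal H$-consistency bounds of Mao, Mohri and Zhong for structured comp-sum losses require a hypothesis set that scores each of the $n$ outputs independently. This excludes the factorized models for which these losses can be minimized efficiently. We prove such bounds on every factor graph, with constants smaller by a factor of order $\sqrt{d/n}$, where $d$ is the dimension of the score space. This order is optimal. The target loss must be additive over the blocks of the graph, as the Hamming loss always is, and must be rescaled by a constant independent of the graph. Neither condition can be dropped. Without rescaling, the structured logistic loss with bigram features is consistent for the Hamming loss exactly when the alphabet size is at most the sequence length. Finally, we define a convex comp-sum loss, the *structured log-integral loss*, for which the improved bound holds for every target loss that decomposes along the graph.

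## 1 Introduction

A structured predictor chooses among exponentially many outputs. It can do so efficiently because its scores are sums of local terms. Guarantees for surrogate losses should therefore cover such scores.

Mao, Mohri and Zhong [2023a] introduced the structured comp-sum losses. Their main result (Theorem 6 there) bounds the target estimation error by a function $\Gamma$ of the surrogate estimation error, up to minimizability gaps. With $n$ outputs,

$$\Gamma(t)=2\sqrt t\ \text{ (logistic, sum-exponential)},\qquad \Gamma(t)=2\sqrt{n^\alpha t}\ \text{ (generalized cross-entropy)},\tag{1}$$

and $\Gamma(t)=nt$ for the mean absolute error loss.

This result has two limitations. First, the hypothesis set must be symmetric and complete, which means that it realizes all of $\mathbb R^n$ at each input. The efficient algorithms of the same paper use Markovian features of order $p$. For sequences of length $l$ over $r$ symbols, these realize at most $lr^p$ of the $n=r^l$ dimensions. Second, the logistic loss is a sum of $n$ terms, so for the averaged loss (1) has the exponentially large constant $2\sqrt n$.

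Do the bounds survive factorization? Can the dimension $d$ of the score space replace $n$? We answer both questions. Our main result gives, on every factor graph,

$$\Gamma(t)\le 6\sqrt{(1-\alpha)\,n^\alpha\min\{1,2d/n\}\,t},$$

where $\alpha=0$ is the logistic loss and $\alpha=-1$ the sum-exponential loss. It holds for block-additive target losses with values at most $(1-\alpha)/50$. For the hypothesis sets covered by (1), every target loss is block-additive.

**Previous work.** Osokin et al. [2017] showed that restricting scores to a subspace can remove an exponential constant. They analyzed the quadratic surrogate, whose constrained minimizer is a linear projection. For comp-sum losses, the constrained minimizer is nonlinear in the distribution and may select the wrong output.

Mohri and Zhong [2026a] obtained a linear rate for a different, pairwise surrogate. Their proof optimizes over pairs of outputs separately, which factorized scores do not permit. For binary labels and scores without interactions, Mao et al. [2024] and Mohri and Zhong [2026b, Theorem 3] state bounds of the form (1). For the rescaled Hamming loss, we improve these by a factor of order $\sqrt{l/2^l}$. Those bounds are stated for arbitrary costs, but Theorem 5 below shows that some restriction on the cost is needed. Appendix A discusses further work and the origins of our tools.

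**Structure of the paper.** We first determine when the structured logistic loss is consistent with bigram features (Section 3). We then treat all factor graphs, giving a negative result, the main bound and a matching lower bound (Section 4). Section 5 introduces the structured log-integral loss, and Section 6 discusses optimization.

## 2 Preliminaries

**Learning scenario.** The output space is $\mathcal Y=\mathcal Y_1\times\dots\times\mathcal Y_l$, with $\mathcal Y_j=\{1,\dots,r_j\}$ and $r_j\ge2$. For $S\subseteq[l]$, let $n_S=\prod_{j\in S}r_j$, and let $n=|\mathcal Y|$. A hypothesis $h\colon\mathcal X\times\mathcal Y\to\mathbb R$ predicts a maximizer $\mathsf h(x)$ of $h(x,\cdot)$, with a fixed rule for ties. The target loss is $\mathsf L(h,x,y)=\ell(\mathsf h(x),y)$, where $0\le\ell\le\ell_{\max}\le1$. We write $\bar\ell=1-\ell$ and $\ell_{\rm ham}(y',y)=\frac1l\sum_j1_{y'_j\ne y_j}$.

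**Surrogate losses.** Let $\mathsf s_h(x,\cdot)$ be the softmax of $h(x,\cdot)$. The structured comp-sum losses are

$$\mathsf L_\alpha(h,x,y)=\sum_{y'\in\mathcal Y}\bar\ell(y',y)\,\frac{1-\mathsf s_h(x,y')^\alpha}{\alpha},\qquad\alpha\in[-1,1].$$

At $\alpha=0$ the fraction is read as $-\log\mathsf s_h(x,y')$. The cases $\alpha=-1$, $\alpha=0$, $\alpha\in(0,1)$ and $\alpha=1$ are the sum-exponential, logistic, generalized cross-entropy and mean absolute error losses.

**Consistency guarantees.** For a loss $\mathsf L$, let $\mathcal R_{\mathsf L}(h)$ be its expectation and $\mathcal C_{\mathsf L}(h,x)$ its conditional expectation given $x$. Let $\mathcal R^*_{\mathsf L,\mathcal H}$ and $\mathcal C^*_{\mathsf L,\mathcal H}(x)$ be their infima over $\mathcal H$. The conditional regret is $\Delta\mathcal C_{\mathsf L}=\mathcal C_{\mathsf L}-\mathcal C^*_{\mathsf L,\mathcal H}$. The minimizability gap is $\mathcal M_{\mathsf L,\mathcal H}=\mathcal R^*_{\mathsf L,\mathcal H}-\mathbb E_x[\mathcal C^*_{\mathsf L,\mathcal H}(x)]$.

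**Definition 1** ($\mathcal H$-consistency bound; Awasthi et al., 2022). *Let $\Gamma$ be non-decreasing with $\Gamma(0)=0$. A surrogate $\mathsf L_{\rm sur}$ admits an $\mathcal H$-consistency bound with function $\Gamma$ if, for all $h\in\mathcal H$ and all distributions,*

$$\mathcal R_{\mathsf L}(h)-\mathcal R^*_{\mathsf L,\mathcal H}\le\Gamma\big(\mathcal R_{\mathsf L_{\rm sur}}(h)-\mathcal R^*_{\mathsf L_{\rm sur},\mathcal H}+\mathcal M_{\mathsf L_{\rm sur},\mathcal H}\big)-\mathcal M_{\mathsf L,\mathcal H}.\tag{2}$$

**Factor graphs.** We describe a factor graph by a family $K$ of subsets of $[l]$ that contains all singletons and is closed under taking subsets. Its *score space* $V\subseteq\mathbb R^{\mathcal Y}$ is spanned by the functions of $y_S$, $S\in K$. We set

$$d=\dim V=\sum_{S\in K}\prod_{j\in S}(r_j-1),\qquad\nu=\min\{1,2d/n\}.$$

**Definition 2.** *$\mathcal H$ is $K$-factorized if, for every $x$,*

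$$\{v\in V:\|v\|_\infty\le\tfrac12\}\subseteq\{h(x,\cdot):h\in\mathcal H\}\subseteq V.$$

*It is $K$-complete if the second inclusion is always an equality.*

Symmetric and complete sets are the $K$-complete sets for $K=2^{[l]}$. A linear model with Markovian features of order $p$ is $K$-complete, for the windows of length $p$, if its features include an indicator for each $p$-gram at each position. So is a network that outputs the factor tables through a final layer with free biases. A $K$-factorized set may also have bounded scores.

**Blocks.** Two positions are in the same *block* if they belong to exactly the same maximal sets of $K$. The loss $\ell$ is *block-additive* if each $\ell(\cdot,y)$ is a sum of functions of single blocks. The Hamming loss, and any other sum of per-position costs, is block-additive for every $K$. For $K=2^{[l]}$ there is one block, so every loss is block-additive.

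**Conditional regret.** Given $x$, let $q(y')=\mathbb E_{y\mid x}[\bar\ell(y',y)]$. The following standard reduction is proved in Appendix B.

**Lemma 3.** *Let $\mathcal H$ be $K$-factorized. Then $\Delta\mathcal C_{\mathsf L}(h,x)=\max q-q(\mathsf h(x))$. Bound (2) implies $\Delta\mathcal C_{\mathsf L}\le\Gamma(\Delta\mathcal C_{\mathsf L_{\rm sur}})$ for all $h$, $x$ and conditional distributions. For concave $\Gamma$, the converse holds.*

## 3 Structured logistic loss with Markovian features

We begin with a basic instance of the algorithm of Mao et al. [2023a].

**Theorem 4 (Bigram features).** *Let $l\ge3$ and $r_j=r$ for all $j$. Let $K$ be generated by the pairs $\{j,j+1\}$, let $\mathcal H$ be $K$-complete, and let $\ell=\ell_{\rm ham}$. Then $\mathsf L_0$ admits an $\mathcal H$-consistency bound if and only if $r\le l$. In that case one can take $\Gamma(t)=16\sqrt{l^3r\,t/n}$.*

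The proof is in Appendix D. The failure does not need label noise. For $l=3$, $r=5$ and a deterministic output, the surrogate minimizer scores a sequence with a wrong middle symbol above the true one. So the symmetry assumption in (1) cannot simply be deleted.

## 4 Structured comp-sum losses on factor graphs

Multiplying $\ell$ by a positive constant leaves the prediction problem unchanged, but it changes the weights $1-\ell$ and hence the surrogate. We now determine when such a rescaling gives consistency.

### 4.1 Target losses that couple blocks

For a family $\mathcal G$ of nonempty subsets of $[l]$, consider

$$\ell(y',y)=\sum_{U\in\mathcal G}c_U1_{y'_U\ne y_U},\qquad c_U>0,\quad\sum_Uc_U\le1.\tag{3}$$

This form includes the Hamming loss, the zero-one loss and the position-wise $p$-gram losses, at every scale.

**Theorem 5 (Negative result for $\mathsf L_\alpha$).** *Let $\mathcal H$ be $K$-factorized, let $\alpha\in[-1,1)$, and let $\ell$ have the form (3). If some $U\in\mathcal G$ meets two blocks, then $\mathsf L_\alpha$ admits no $\mathcal H$-consistency bound.*

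The proof (Appendix C.3) starts from a tie between two outputs. An interaction missing from $K$ makes the surrogate break this tie, and a small perturbation makes its choice the wrong one.

### 4.2 Block-additive target losses

The following is our main result.

**Theorem 6 ($\mathcal H$-consistency bound of $\mathsf L_\alpha$).** *Let $K$ be any factor graph, let $\mathcal H$ be $K$-factorized, and let $\alpha\in[-1,1)$. Let $\ell$ be block-additive with $\kappa:=\ell_{\max}/(1-\alpha)\le1/50$. Then $\mathsf L_\alpha$ satisfies (2) with*

$$\Gamma(t)=2(1+100\kappa)\sqrt{(1-\alpha)\,n^\alpha\,\nu\,t}.$$

There is no condition on treewidth, factor sizes or alphabets. For $K=2^{[l]}$, the theorem covers every rescaled target loss, and its bound is at most $1+100\kappa\le3$ times (1). For Markovian features, it gains the factor $\sqrt\nu\le\sqrt{2lr^{p-l}}$. If the loss of interest has maximum one, undoing the rescaling multiplies the bound by $50/(1-\alpha)$, whatever the graph.

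The proof is in Appendix C. The argument for (1) changes the softmax at two outputs, which would take us outside $V$. Instead, we construct a stationary point by a contraction in a norm that is submultiplicative and does not increase under projection onto $V$. A second contraction estimate shows that this point orders the labels of each block correctly, whatever the other blocks contain. Finally, a finite-difference inequality gives global growth of the surrogate around this point, even for the non-convex losses with $\alpha>0$.

Suppose $\mathcal H$ consists of all measurable $h$ with $h(x,\cdot)\in V$. Then the minimizability gaps vanish and $\mathcal R^*_{\mathsf L,\mathcal H}$ is the Bayes error. Theorems 5 and 6 give a characterization.

**Corollary 7.** *Let $\mathcal H$ be this set, let $\alpha\in[-1,1)$, and let $\ell$ have the form (3). Minimizing $\mathsf L_\alpha$ over $\mathcal H$ is Bayes-consistent for some rescaling of $\ell$ if and only if each $U\in\mathcal G$ lies within a block.*

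The bound of Theorem 6 is optimal within a factor of $17$, for each graph and each $\alpha$ (Appendix C.4).

**Theorem 8 (Lower bound).** *In Theorem 6, let all $r_j$ be equal and let $\ell$ be a positive multiple of $\ell_{\rm ham}$. Every $\Gamma$ for which (2) holds satisfies $\Gamma(t)\ge\frac12\sqrt{(1-\alpha)\,n^\alpha\,(d/n)\,t}$ for all sufficiently small $t$.*

The remaining case $\alpha=1$ is immediate. For any $K$-complete $\mathcal H$ and any $\ell$, the surrogate regret equals $\sum_y\mathsf s_h(x,y)(\max q-q(y))$. Since $\mathsf s_h(x,\mathsf h(x))\ge1/n$, the bound $\Gamma(t)=nt$ remains valid.

### 4.3 The sharp normalization on decomposable graphs

Call $K$ *decomposable* if its maximal sets can be ordered $C_1,C_2,\dots$ so that, for $k\ge2$, the set $B_k=C_k\cap\bigcup_{i<k}C_i$ lies in some $C_i$ with $i<k$. Put $B_1=\emptyset$ and $N=\sum_kn_{C_k}$. Trees are decomposable. So are Markovian features of order $p$, for which $N=(l-p+1)r^p$.

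**Theorem 9 (Threshold for $\mathsf L_0$).** *Let $K$ be decomposable, $\mathcal H$ be $K$-complete, and $\ell$ be block-additive with $\epsilon=\ell_{\max}<\frac12$. Then $\mathsf L_0$ satisfies (2) with*

$$\Gamma(t)=2\,\frac{1-\epsilon}{1-2\epsilon}\sqrt{Nt/n}.$$

*For every $\epsilon\in(\frac12,1]$, there are a tree and an alphabet for which $\mathsf L_0$ admits no $\mathcal H$-consistency bound with $\ell=\epsilon\,\ell_{\rm ham}$.*

The proof is in Appendix D. In particular, the weights $1-\ell_{\rm ham}/3$ repair the failure in Theorem 4. For features of any order $p$, they give the bound $12\sqrt{lr^p\,t/n}$ for the unscaled Hamming loss.

## 5 Structured log-integral loss

Theorem 5 rules out $\mathsf L_\alpha$, $\alpha<1$, even for the bigram loss with bigram features. We remove this obstruction within the comp-sum family.

Let $\chi(s)=e^s/(1+2s)$ on $[-\frac14,\frac12]$, extended continuously by a constant on each side. Define

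$$\mathsf L_{\rm li}(h,x,y)=\sum_{y'\in\mathcal Y}\bar\ell(y',y)\,\Lambda\big(\log(n\,\mathsf s_h(x,y'))\big),\qquad\Lambda(u)=\int_u^{\log n}\chi(s)\,ds.$$

In the notation of Mao et al. [2023a, Eq. (8)], this is the choice $\Phi_2=\exp$ and $\Phi_1(v)=\Lambda(\log(n/v))$. The function $\chi$ is non-increasing with values in $[0.82,1.56]$. Hence $\Lambda$ is convex and decreasing, $\mathsf L_{\rm li}$ is convex and differentiable in $h$, and $0.82\,\mathsf L_0\le\mathsf L_{\rm li}\le1.56\,\mathsf L_0$.

**Theorem 10 ($\mathcal H$-consistency bound of $\mathsf L_{\rm li}$).** *Let $\mathcal H$ be $K$-factorized. Assume that $\ell(\cdot,y)\in V$ for every $y$ and that $\ell_{\max}\le\frac12$. Then $\mathsf L_{\rm li}$ satisfies (2) with $\Gamma(t)=6\sqrt{\nu t}$.*

The proof is in Appendix E. We chose $\chi$ so that the optimal scores are affine in $q$, and therefore lie in $V$. With features of order $p$, the theorem covers position-wise $p$-gram losses and losses that are affine in the $p$-gram counts of the prediction.

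## 6 Optimization of $\mathsf L_\alpha$ and $\mathsf L_{\rm li}$

If $\ell=\epsilon\ell_0$, then $\bar\ell=(1-\epsilon)+\epsilon\bar\ell_0$. The surrogate is linear in $\bar\ell$. So the gradient algorithms of Mao et al. [2023a] for $\mathsf L_0$ and $\mathsf L_{-1}$ still apply, with one extra call for constant weights.

For $h(x,y)=\mathbf w\cdot\Psi(x,y)$, the gradient of $\mathsf L_{\rm li}/n$ is the mean, over a uniform $y'$, of

$$\bar\ell(y',y)\,\chi\big(\log(n\,\mathsf s_h(x,y'))\big)\Big(\mathbb E_{y''\sim\mathsf s_h(x,\cdot)}[\Psi(x,y'')]-\Psi(x,y')\Big).$$

With Markovian features, one uniform sample and one forward-backward pass give an unbiased gradient estimate of norm at most $4\max\|\Psi\|$. For the averaged loss $\mathsf L_{\rm li}/n$, Theorem 10 gives $\Gamma(t)\le6\sqrt{2dt}$. Neither bound involves $n$.

## 7 Conclusion

After a constant rescaling, structured comp-sum losses are consistent on every factor graph for block-additive targets, and the dimension of the score space determines the optimal constant. The log-integral loss extends the guarantee to all targets that decompose along the graph. We have not determined the largest normalization for which the logistic loss is consistent on all factor graphs at once. Theorems 6 and 9 place it between $1/50$ and $1/2$.

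## A Related work

**Consistency in structured prediction.** Bounds for multi-class comp-sum losses are due to Mao et al. [2023b]. Outside the comp-sum family, consistent surrogates with low-dimensional scores are known. For the quadratic loss, a bound of the same order as Theorem 10 follows from Osokin et al. [2017], and Lemma 11 below is a truncated version of the projection estimate behind their result.

Nowak-Vila et al. [2019] and Blondel [2019] obtain consistency for conditional random fields and projection losses by changing the decoder. Nowak-Vila et al. [2020] use a non-smooth max-min loss. Cao et al. [2025] obtain linear rates for smooth losses with a tailored decoder. We keep the comp-sum form and argmax decoding. Our rates are square-root rates, which Theorem 8 shows to be unavoidable for $\mathsf L_\alpha$ with $\alpha<1$.

**Tools.** We use the Hoeffding decomposition [Efron and Stein, 1981] and the classical factorization of decomposable models [Lauritzen, 1996]. Exponentially weighted norms on interactions come from high-temperature statistical mechanics [Israel, 1976]. The random subcube in Lemma 13 is the kind used in direct sum testing [Dinur and Golubev, 2019]. The softmax of the minimizer of $\mathsf L_{\rm li}$ is a Gibbs distribution of the expected reward. Ma et al. [2017] study such distributions as the target that reward-augmented likelihood approximates. Sampled gradients for sums over outputs also appear in Mohri and Zhong [2026a].

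## B Proof of Lemma 3 and auxiliary lemmas

*Proof of Lemma 3.* Each output $b$ is the unique maximizer of $-\frac12\ell_{\rm ham}(\cdot,b)$, which is an available score vector. This gives the first claim. For any loss, $\mathcal R(h)-\mathcal R^*+\mathcal M=\mathbb E_x[\Delta\mathcal C]$. The second claim follows by taking a distribution supported on one input, and its converse follows from Jensen's inequality. ∎

**Notation.** From now on $x$ is fixed and omitted. We write $\mathcal C(h)$ for the conditional surrogate error, $a$ for a maximizer of $q$, $b$ for the prediction of $h$, and $\Delta=q(a)-q(b)$.

The symbol $\mathbb E$ denotes the uniform average over $\mathcal Y$, and $\mathbb E_j$ the average over $y_j$. Every $f$ is the orthogonal sum of its components

$$f_S=\prod_{j\in S}(I-\mathbb E_j)\prod_{j\notin S}\mathbb E_j\,f.$$

The orthogonal projection onto $V$ is $\Pi f=\sum_{S\in K}f_S$. For any output $b$, the function

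$$k_b(y)=\sum_{S\in K}\prod_{j\in S}(r_j1_{y_j=b_j}-1)$$

lies in $V$ and satisfies $\mathbb E[k_bv]=v(b)$ for all $v\in V$. Hence $\mathbb Ek_b=1$ and $\mathbb Ek_b^2=d$. By Cauchy–Schwarz, $\|v\|_\infty^2\le d\,\mathbb Ev^2$ on $V$.

**Lemma 11.** *If $\delta\in V$ and $\delta(b)-\delta(a)\ge z>0$, then $\mathbb E\min\{\delta^2,z^2\}\ge z^2/(2n\nu)$.*

*Proof.* The points $a$ and $b$ alone contribute at least $z^2/(2n)$. Also $\|\delta\|_\infty\ge z/2$, so $v=z\delta/(2\|\delta\|_\infty)$ satisfies $|v|\le\min\{|\delta|,z\}$. Since $\|v\|_\infty=z/2$, we have $\mathbb Ev^2\ge z^2/(4d)$. Finally, $2n\nu=\min\{2n,4d\}$. ∎

Define the norm

$$\|f\|=\sum_{S\subseteq[l]}3^{|S|}\|f_S\|_\infty.$$

Clearly $\|1\|=1$ and $\|f\|_\infty\le\|f\|$, and deleting components does not increase the norm.

**Lemma 12.** *We have $\|fg\|\le\|f\|\,\|g\|$. Fixing the value of one coordinate does not increase the norm.*

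*Proof.* The product $f_Sg_T$ has components only on the sets $(S\triangle T)\cup W$ with $W\subseteq S\cap T$. Such a component is obtained by applying $I-\mathbb E_j$ for $j\in W$ and $\mathbb E_j$ for $j\in(S\cap T)\setminus W$. Its supremum norm is thus at most $2^{|W|}\|f_S\|_\infty\|g_T\|_\infty$. Summing over $W$ gives

$$\|f_Sg_T\|\le3^{|S\triangle T|}7^{|S\cap T|}\|f_S\|_\infty\|g_T\|_\infty\le3^{|S|+|T|}\|f_S\|_\infty\|g_T\|_\infty.$$

Now sum over $S$ and $T$. For the second claim, fixing $y_j$ turns $f_S$ into a function with a single component, on $S\setminus\{j\}$, and no larger supremum norm. ∎

For a real number or function $u$, let $\tilde u$ denote its clipping to $[-1,1]$.

**Lemma 13.** *If $\delta\in V$ and $\Pi\rho=0$, then $|\mathbb E[\rho\tilde\delta]|\le\|\rho\|\,\mathbb E\tilde\delta^2$.*

*Proof.* Fix $S\notin K$, and draw $y,y'$ independently and uniformly. For $T\subseteq S$, let $y^T$ agree with $y'$ on $T$ and with $y$ elsewhere. Put $\partial f=\sum_{T\subseteq S}(-1)^{|T|}f(y^T)$. For $T\ne\emptyset$ we have $\mathbb E[\rho_S(y)f(y^T)]=0$, so $\mathbb E[\rho_S\tilde\delta]=\mathbb E[\rho_S(y)\,\partial\tilde\delta]$.

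Each component of $\delta$ ignores some coordinate in $S$, so $\partial\delta=0$. Hence $\partial\tilde\delta=0$ unless some value is clipped, and in that case $\sum_T\tilde\delta(y^T)^2\ge1$. In both cases, Cauchy–Schwarz gives

$$|\partial\tilde\delta|\le2^{|S|/2}\sum_T\tilde\delta(y^T)^2.$$

Each $y^T$ is uniform, so $|\mathbb E[\rho_S\tilde\delta]|\le2^{3|S|/2}\|\rho_S\|_\infty\mathbb E\tilde\delta^2$. Use $2^{3/2}<3$ and sum over $S$. ∎

For $\alpha\in[-1,1)$, put

$$\beta=1-\alpha,\qquad e_\alpha(u)=\int_0^ue^{\alpha s}ds,\qquad\varphi_\alpha(u)=e^u-1-e_\alpha(u).$$

**Lemma 14.** *For all $u\in\mathbb R$ and $z>0$,*

$$\varphi_\alpha(u)\ge\tfrac\beta2e^{-z}\min\{u^2,z^2\},\qquad|e_\alpha(u)-\tilde u|\le4\varphi_\alpha(u)/\beta.$$

*Proof.* We have $\varphi_\alpha'(s)=e^s-e^{\alpha s}=\beta se^\xi$ for some $|\xi|\le|s|$. Integrating gives the first inequality. For $|u|\le1$, it follows that

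$$|e_\alpha(u)-u|\le(e-2)u^2\le2e(e-2)\varphi_\alpha(u)/\beta\le4\varphi_\alpha(u)/\beta.$$

For $|s|\ge1$, we have $|\varphi_\alpha'(s)|/\beta\ge e^{\alpha s}(1-e^{-\beta})/\beta\ge e^{\alpha s}/4$, because $\beta\le2$. Integrating from $\tilde u$ to $u$ extends the second inequality to all $u$. ∎

## C Proofs for structured comp-sum losses

### C.1 The conditional minimizer

**Proposition 15.** *Let $0<R\le1/10$ and $\theta=2.85R$. Suppose that $q=m(1+g)$ with $m>0$ and $\|g\|\le5\beta R/8$. Put $F(v)=e^v-(1+g)e^{\alpha v}$.*

*(a) If $\|v\|,\|v'\|\le R$, then $F(v)-F(v')=\beta(1+M)(v-v')$ for a function $M$ with $\|M\|\le\theta$.*

*(b) There is $h^*\in V$ with $\|h^*\|\le R$, $\Pi F(h^*)=0$ and $\|h^*-\Pi g/\beta\|\le\theta R$. Every $v\in V$ with $\|v\|\le R$ satisfies $\|v-h^*\|\le2\|\Pi F(v)\|/\beta$.*

*(c) For $h\in V$, let $\delta$ be $h-h^*$ shifted by the constant for which $\mathbb Ee^{h^*+\delta}=\mathbb Ee^{h^*}$. Then*

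$$\mathcal C(h)-\mathcal C(h^*)=\omega\,m\,n^\beta\,\mathbb E\varphi_\alpha(\delta)$$

*for some $\omega\in(0,1+9R]$. If $g\in V$, then $\omega\ge1-3.8R$.*

In particular, $h^*$ minimizes $\mathcal C$ over $V$, and it is available in every $K$-factorized set.

*Proof.* (a) The pointwise derivative of $F$ satisfies

$$\frac{F'(v)}\beta-1=\sum_{k\ge1}(1+\alpha+\dots+\alpha^k)\frac{v^k}{k!}-\frac\alpha\beta\,g\,e^{\alpha v}.$$

By Lemma 12, for $\|v\|\le R$ its norm is at most $(1+R)e^R-1+\frac58Re^R\le2.85R$. Let $M$ be its average over the segment from $v'$ to $v$.

(b) On the ball of radius $R$ in $V$, define $\mathcal T(v)=v-\Pi F(v)/\beta$. By (a), $\mathcal T(v)-\mathcal T(v')=-\Pi(M(v-v'))$, so $\mathcal T$ is $\theta$-Lipschitz. Since $\mathcal T(0)=\Pi g/\beta$ and $\frac58+\theta<1$, it maps the ball into itself. Let $h^*$ be its fixed point. The two estimates follow from $\|\mathcal T(h^*)-\mathcal T(0)\|\le\theta R$ and $\|v-h^*\|\le\|v-\mathcal T(v)\|/(1-\theta)$.

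(c) Put $Z=\mathbb Ee^{h^*}\in[e^{-R},e^R]$ and $\rho=-F(h^*)$. The two softmax vectors are $e^{h^*+\delta}/(nZ)$ and $e^{h^*}/(nZ)$. Using $\mathbb E[e^{h^*}(e^\delta-1)]=0$, we get

$$\begin{aligned}\mathcal C(h)-\mathcal C(h^*)&=-mn^\beta Z^{-\alpha}\,\mathbb E\big[(1+g)e^{\alpha h^*}e_\alpha(\delta)\big]\\&=mn^\beta Z^{-\alpha}\,\mathbb E\big[e^{h^*}\varphi_\alpha(\delta)-\rho\,e_\alpha(\delta)\big].\end{aligned}$$

Since $\Pi\rho=0$, part (a) with $v'=0$ gives $\rho=(I-\Pi)(g-\beta Mh^*)$. Thus $\|\rho\|\le\beta R$, and $\|\rho\|\le0.3\beta R$ if $g\in V$. Sets outside $K$ have at least two elements, so $\|\rho\|_\infty\le\|\rho\|/9$. By Lemmas 13 and 14,

$$\begin{aligned}|\mathbb E[\rho\,e_\alpha(\delta)]|&\le\|\rho\|\,\mathbb E\tilde\delta^2+\|\rho\|_\infty\mathbb E|e_\alpha(\delta)-\tilde\delta|\\&\le\Big(2e+\frac49\Big)\frac{\|\rho\|}\beta\,\mathbb E\varphi_\alpha(\delta)\le\frac{6\|\rho\|}\beta\,\mathbb E\varphi_\alpha(\delta).\end{aligned}$$

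So $\omega$ can be taken between $e^{-R}(e^{-R}-6R)>0$ and $e^R(e^R+6R)\le1+9R$. If $g\in V$, the lower bound improves to $e^{-R}(e^{-R}-1.8R)\ge1-3.8R$. ∎

### C.2 Proof of Theorem 6

Each maximal set of $K$ is a union of blocks. Merging each block into one position therefore leaves $V$, $d$ and $n$ unchanged. So we may assume that $q$ is additive over positions. We may also assume $\Delta>0$.

Put $m=\mathbb Eq\in[0.96,1]$, $g=q/m-1=\sum_jg_j(y_j)$ with $\mathbb Eg_j=0$, and $R=5\kappa$. By additivity,

$$\sum_j\|g_j\|_\infty\le\max g-\min g\le\ell_{\max}/m.$$

Thus $\|g\|\le3\beta\kappa/0.96=5\beta R/8$, and Proposition 15 applies with $g\in V$.

**The minimizer orders the labels correctly.** Fix $j$ and $c,c'\in\mathcal Y_j$. Let $f^c$ denote $f$ with $y_j$ fixed to $c$, and let $Df=f^c-f^{c'}$. Then $\gamma=Dg/\beta$ is a constant.

Let $P$ keep the components on sets $S$ with $j\notin S$ and $S\cup\{j\}\in K$. For $j\notin S$ we have $(Df)_S=D(f_{S\cup\{j\}})$. Consequently $PDh^*=Dh^*$ and $PD(F(h^*))=0$. Also $P1=1$.

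By Lemma 12, Proposition 15(a) applies with $g^{c'}$ in place of $g$ and with arguments $(h^*)^c$ and $(h^*)^{c'}$. It gives

$$D(F(h^*))=\beta(1+M)Dh^*-\beta\gamma\,e^{\alpha(h^*)^c},\qquad\|M\|\le\theta.$$

Applying $P$ and rearranging,

$$Dh^*-\gamma=P\Big[\gamma\big(e^{\alpha(h^*)^c}-1-M\big)-M(Dh^*-\gamma)\Big].$$

Hence

$$\|Dh^*-\gamma\|\le\frac{e^R-1+\theta}{1-\theta}\,|\gamma|\le5.5R\,|\gamma|.$$

Now change $b$ into $a$ one coordinate at a time. Since $a_j$ maximizes $g_j$, every step has $\gamma\ge0$. Summing over the steps,

$$h^*(a)-h^*(b)\ge z:=\frac{(1-5.5R)\Delta}{m\beta},\qquad0<z\le R/4.$$

**Comparison of the regrets.** Since $h(b)\ge h(a)$, the function $\delta$ of Proposition 15(c) satisfies $\delta(b)-\delta(a)\ge z$. By that proposition and Lemmas 11 and 14,

$$\mathcal C(h)-\mathcal C(h^*)\ge(1-3.8R)\,mn^\beta\,\frac\beta2e^{-z}\frac{z^2}{2n\nu}\ge\frac{(1-4.05R)(1-5.5R)^2}{4\beta n^\alpha\nu}\,\Delta^2.$$

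The product $(1-4.05R)(1-5.5R)^2(1+20R)^2$ is log-concave on $[0,1/10]$. It equals $1$ at $R=0$ and exceeds $1.08$ at $R=1/10$, so it is at least $1$ throughout. Since $20R=100\kappa$,

$$\Delta^2\le4(1+100\kappa)^2\beta n^\alpha\nu\,\big(\mathcal C(h)-\mathcal C(h^*)\big).$$

Lemma 3 completes the proof. ∎

### C.3 Proof of Theorem 5

Here and in Appendix C.4, $s\downarrow0$, and implied constants may depend on everything except $s$. We apply Proposition 15 with $R$ a sufficiently large constant multiple of $s$.

**Attainable functions $q$.** Let $\ell$ have the form (3). The conditional distribution $(1+\pi)/n$, with $\mathbb E\pi=0$, gives

$$q=m+\sum_{S\ne\emptyset}\lambda_S\pi_S,\qquad m=1-\sum_Uc_U\Big(1-\frac1{n_U}\Big)>0,\qquad\lambda_S=\sum_{U\supseteq S}\frac{c_U}{n_U}.$$

So $q=m(1+g)$ is attainable for every sufficiently small mean-zero $g$ whose components lie on subsets of members of $\mathcal G$. By Lemma 3, it suffices to find such a $g$ for which no maximizer of $h^*$ maximizes $g$. For this argument we use the standing convention for (3) that $\ell$ is definite, that is, every position belongs to some $U\in\mathcal G$. This convention is part of the hypotheses of Theorem 5 and Corollary 7, and all the examples listed after (3) satisfy it.

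**A minimal missing interaction.** Take $i,j\in U$ in different blocks. Some maximal set of $K$ contains exactly one of them. Hence there is $T\subseteq[l]\setminus\{i,j\}$ such that $T\cup\{i,j\}\notin K$, while $T\cup\{i\}$ or $T\cup\{j\}$ is in $K$. Choose $T$ minimal, and name $i,j$ so that $T\cup\{i\}\in K$. By minimality, the only subsets of $T\cup\{i,j\}$ outside $K$ are this set itself and possibly $T\cup\{j\}$.

For each position $t$, put $\xi_t=(r_t1_{y_t=1}-1)/(r_t-1)$. It has mean zero and takes two values in $[-1,1]$, the larger being $1$.

**Case $T=\emptyset$.** Take $g=s(\xi_i\xi_j+2\xi_j-\xi_i/2)$. Its maximizers have $\xi_i=\xi_j=1$. By Proposition 15(b), $\beta h^*=s(2\xi_j-\xi_i/2)+O(s^2)$, whose maximizers have $\xi_i\ne1$.

**Case $T\ne\emptyset$.** Let $k=|T|+1$ and $\sigma=(-1)^{k-1}$. Put

$$u=(2+\xi_i)(\xi_j-1)+2+\sum_{t\in T}\xi_t,\qquad g=su+\tfrac12\sigma s^k\xi_i.$$

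Both have mean zero. The maximizers of $u$ form the set $A=\{y:y_t=1\text{ for all }t\in T\cup\{j\}\}$, on which $y_i$ is free.

A product of terms of $u$ needs at least $k$ factors to involve all of $T\cup\{j\}$. So $u,\dots,u^{k-1}\in V$, and

$$(I-\Pi)u^k=k!\,(\xi_i+c)\,\xi_j\prod_{t\in T}\xi_t\qquad\text{for some }c\in\{0,2\}.$$

The function $\hat h=\log(1+g)/\beta$ satisfies $F(\hat h)=0$ and

$$\beta(I-\Pi)\hat h=\sigma s^k(I-\Pi)u^k/k+O(s^{k+1}).$$

By Proposition 15(a), $F(\Pi\hat h)=-\beta(1+M)(I-\Pi)\hat h$ with $M=O(s)$. Therefore $\Pi F(\Pi\hat h)=O(s^{k+1})$, and part (b) gives $h^*=\Pi\hat h+O(s^{k+1})$.

Both $g$ and $\beta h^*$ equal $su+O(s^2)$, so their maximizers lie in $A$. On $A$, up to additive constants,

$$g=\tfrac12s^k\sigma\xi_i,\qquad\beta h^*=\big(\tfrac12-(k-1)!\big)s^k\sigma\xi_i+O(s^{k+1}).$$

The coefficients have opposite signs, so the two sets of maximizers are disjoint. ∎

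### C.4 Proof of Theorem 8

Fix an output $b$. Below we construct an additive function $u$ and a function $v\in V$ such that $b$ is the unique maximizer of $u+v$ and

$$G:=\max u-u(b)>0,\qquad G^2\ge\tfrac d6\operatorname{Var}v.\tag{4}$$

Given these, take $g=s(u-\mathbb Eu)$, which is attainable by Appendix C.3, and $h=s(u+v)/\beta$. The target regret is $\Delta=msG$. In Proposition 15 we have $h^*=g/\beta+O(s^2)$, so $\delta=s(v-\mathbb Ev)/\beta+O(s^2)$. The surrogate regret is therefore

$$t(s)=(1+O(s))\,\frac{mn^\beta s^2\operatorname{Var}v}{2\beta}.$$

Since $m\ge0.96$, (4) gives $\lim_{s\to0}\Delta^2/t(s)\ge0.32\,\beta d/n^\beta$. The theorem follows because $\Gamma(t(s))\ge\Delta$ for all small $s$, $\Gamma$ is non-decreasing, and $0.32>\frac14$.

It remains to construct $u$ and $v$. Write $I(y)=\{j:y_j\ne b_j\}$.

**Alphabet size $r\ge3$.** Take

$$v=k_b,\qquad u=\tfrac12\sum_{\emptyset\ne S\in K}(r-1)^{|S|}\,1_{\min S\in I(y)}.$$

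If $S$ meets $I(y)$, the term of $k_b$ indexed by $S$ is below its value at $b$ by at least $\frac34(r-1)^{|S|}$. So $b$ is the unique maximizer of $u+v$. Here $G=(d-1)/2$ and $\operatorname{Var}v=d-1$, which gives (4) since $d\ge3$.

**Alphabet size $r=2$.** Now $d=|K|$. Make $K$ a rooted tree in which the parent of $S$ is $S\setminus\{\max S\}$. Repeatedly pair a deepest node with a sibling, or with its parent if it has no sibling, and delete the pair. This yields $\lfloor d/2\rfloor$ disjoint pairs $\{S,S'\}$ with $|S\triangle S'|\in\{1,2\}$.

For $J\subseteq[l]$, keep the pairs with $|(S\triangle S')\cap J|=1$. A uniformly random $J$ keeps each pair with probability $\frac12$, so some $J$ keeps $Q\ge d/6$ pairs. Let $\sigma_j=1$ for $j\in J$ and $\sigma_j=-1$ otherwise. Let $o_S(y)\in\{0,1\}$ be the parity of $|S\cap I(y)|$. Define

$$u=\sum_{\text{kept pairs}}\ \sum_{j\in S\triangle S'}\sigma_j1_{j\in I(y)},\qquad v_0=-\sum_{\text{kept pairs}}(o_S+o_{S'}).$$

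A pair contributes at most $1$ to $u$, and when it contributes $1$ we have $o_S+o_{S'}=1$. So $u+v_0\le0$, with equality at $b$. Taking $I(y)=J$ shows that $G=Q$.

The $o_S$ are uncorrelated with variance at most $\frac14$, so $\operatorname{Var}v_0\le Q/2$. For small $\eta>0$, the function $v=v_0-\eta|I(y)|$ makes $b$ the unique maximizer and has variance at most $Q$. This gives (4). ∎

## D Proofs for the structured logistic loss on decomposable graphs

For $A\subseteq[l]$, write $q_A=\mathbb E[q\mid y_A]$. In this appendix the subscript denotes this conditional mean.

**Lemma 16.** *Let $K$ be decomposable and $\alpha=0$, and suppose that $q_{C_k}\ge c>0$ for all $k$. Then $h^*=\sum_k\log(q_{C_k}/q_{B_k})$ minimizes $\mathcal C$ over $V$. If $h\in V$, $h(b)\ge h(a)$ and $h^*(a)-h^*(b)\ge z$ with $z\in[0,1]$, then*

$$\mathcal C(h)-\mathcal C(h^*)\ge\frac{nc}{4N}\Big(1-\frac{z^2}{24}\Big)z^2.$$

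*Proof.* Summing out the sets $C_k\setminus B_k$ in reverse order writes the softmax of $h$ as a product of conditional distributions $P_k(y_{C_k\setminus B_k}\mid y_{B_k})$. For $h^*$, these are $P_k^*=q_{C_k}/(q_{B_k}n_{C_k\setminus B_k})$. Put $\delta_k=\log(P_k/P_k^*)$. Since $P_k$ is normalized, $\mathbb E[q_{C_k}e^{\delta_k}]=\mathbb Eq_{B_k}=\mathbb Eq_{C_k}$. Hence

$$\mathcal C(h)-\mathcal C(h^*)=-n\sum_k\mathbb E[q_{C_k}\delta_k]=n\sum_k\mathbb E[q_{C_k}\varphi_0(\delta_k)]\ge0.$$

We have $\sum_k(\delta_k(b)-\delta_k(a))\ge z$. Choose $z_k\in[0,|\delta_k(b)-\delta_k(a)|]$ with sum $z$. If $z_k>0$, then $a$ and $b$ differ on $C_k$. Minimizing over a common shift gives $\varphi_0(u)+\varphi_0(u')\ge2\log\cosh\frac{u-u'}2$. So

$$\mathbb E\varphi_0(\delta_k)\ge\frac{2\log\cosh(z_k/2)}{n_{C_k}}\ge\Big(1-\frac{z^2}{24}\Big)\frac{z_k^2}{4n_{C_k}}.$$

Finally, $\sum_kz_k^2/n_{C_k}\ge z^2/N$ by Cauchy–Schwarz. ∎

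### D.1 Proof of Theorem 4

Let $p_j$ be the conditional distribution of position $j$, and put $\tau_j=rp_j(y_j)-1\in[-1,r-1]$. Then $q_A=(l+\sum_{j\in A}\tau_j)/(lr)$. Lemma 16 applies with $c=(l-2)/(lr)$ and $N=(l-1)r^2$.

Fix all positions except $j$. Let $u=\tau_{j-1}$ and $v=\tau_{j+1}$, with value $0$ for a missing neighbor. As a function of $\tau=\tau_j$, $e^{h^*}$ is proportional to

$$\Omega(\tau)=\frac{(l+\tau+u)(l+\tau+v)}{l+\tau}=l+\tau+u+v+\frac{uv}{l+\tau}.$$

With $\tau^*=\max\tau_j\ge0$,

$$\Omega(\tau^*)-\Omega(\tau)=(\tau^*-\tau)\Big(1-\frac{uv}{(l+\tau)(l+\tau^*)}\Big).\tag{5}$$

Suppose $r\le l$. The last factor in (5) is at least $1-\frac{(l-1)^2}{(l-1)l}=\frac1l$, and $\Omega(\tau^*)\le5l$. So replacing $b_j$ by $a_j$ increases $h^*$ by at least $(\tau^*-\tau)/(5l^2)$. Summing over positions gives $h^*(a)-h^*(b)\ge r\Delta/(5l)$. Lemma 16 then gives $\mathcal C(h)-\mathcal C(h^*)\ge n\Delta^2/(250\,l^3r)$, and Lemma 3 gives the bound.

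Suppose $r>l$. Make every position deterministic except the second, which is uniform on all symbols but one. In any maximizer of $q$, replace the second symbol by the excluded one. In (5) we have $u=v=r-1$, $\tau^*=1/(r-1)$ and $\tau=-1$. Since $(l-1)(l+\tau^*)<l^2\le(r-1)^2$, the replacement strictly increases $h^*$. So $h^*$ has zero surrogate regret and positive target regret. ∎

For the noiseless example in Section 3, $u=v=4$, and $\Omega(4)=121/7<18=\Omega(-1)$.

### D.2 Proof of Theorem 9

Merge blocks, and write $q=m+\sum_jf_j(y_j)$ with $\mathbb Ef_j=0$. Regard $q_A=m+\sum_{j\in A}f_j$ and $h^*$ as functions of real variables $f_j\in[\min f_j,\max f_j]$. On this box, every $q_A$ lies in $[1-\epsilon,1]$.

Fix $j$. Among the indices $k$ with $j\in C_k$, we have $j\in B_k$ for all but the first. Put $B'_k=\{j\}$ for the first and $B'_k=B_k$ for the others. Then

$$\frac{\partial h^*}{\partial f_j}=\frac1{q_{\{j\}}}-\sum_{k:\,j\in C_k}\frac{\sum_{i\in C_k\setminus B'_k}f_i}{q_{C_k}\,q_{B'_k}}.$$

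The sets $C_k\setminus B'_k$ are disjoint and omit $j$. Let $\eta=\sum_{i\ne j}\max f_i\in[0,\epsilon]$. Since $q_{\{j\}}\le1-\eta$,

$$\frac{\partial h^*}{\partial f_j}\ge\frac1{1-\eta}-\frac\eta{(1-\epsilon)^2}\ge\frac{1-2\epsilon}{(1-\epsilon)^2}.$$

The last step holds because the middle expression is non-increasing in $\eta$ on $[0,\epsilon]$.

Thus Lemma 16 applies with $c=1-\epsilon$ and $z=\frac{1-2\epsilon}{(1-\epsilon)^2}\Delta\le\epsilon$. Using $1-z^2/24\ge1-\epsilon$, we obtain

$$\mathcal C(h)-\mathcal C(h^*)\ge\frac n{4N}\Big(\frac{1-2\epsilon}{1-\epsilon}\Big)^2\Delta^2.$$

Lemma 3 gives the bound.

For the negative statement, the case $\epsilon=1$ follows from Theorem 4. For $\frac12<\epsilon<1$, take a star on $l$ positions and a deterministic output $a$. Let $b$ differ from $a$ only at the center, and put $\zeta=\epsilon/(l(1-\epsilon))$. The formula for $h^*$ gives

$$\lim_{r\to\infty}\big(h^*(a)-h^*(b)\big)=\log(1+\zeta)+(l-1)\log\frac{1+2\zeta}{(1+\zeta)^2}.$$

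As $l\to\infty$, this equals $\zeta\big(1-\frac\epsilon{1-\epsilon}+o(1)\big)$, which is negative. For large $l$ and then large $r$, the unique optimal output $a$ therefore does not maximize $h^*$. ∎

## E Proof for the structured log-integral loss

*Proof of Theorem 10.* We have $q\in V$ and $\frac12\le q\le1$. The continuous function $\lambda\mapsto\mathbb E\exp((q/\lambda-1)/2)$ is at least $1$ at $\lambda=\frac12$ and at most $1$ at $\lambda=1$. Choose $\lambda\in[\frac12,1]$ where it equals $1$, and put $u^*=(q/\lambda-1)/2$.

Then $u^*\in V$ takes values in $[-\frac14,\frac12]$, so it is an available score vector. It satisfies

$$u^*=\log(n\,\mathsf s_{u^*}),\qquad q\,\chi(u^*)=\lambda e^{u^*}.$$

For $h\in V$, let $\delta=\log(n\,\mathsf s_h)-u^*\in V$. Then $\mathbb E[e^{u^*}(e^\delta-1)]=0$. By convexity of $\Lambda$,

$$\mathcal C(h)-\mathcal C(u^*)\ge-n\,\mathbb E[q\,\chi(u^*)\,\delta]=-n\lambda\,\mathbb E[e^{u^*}\delta]=n\lambda\,\mathbb E[e^{u^*}\varphi_0(\delta)].$$

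Assume $\Delta>0$. Since $h(b)\ge h(a)$, we have $\delta(b)-\delta(a)\ge z:=\Delta/(2\lambda)$, and $z\le\frac12$. Lemmas 11 and 14 give

$$\mathcal C(h)-\mathcal C(u^*)\ge n\lambda e^{-1/4}\cdot\frac{e^{-1/2}}2\cdot\frac{z^2}{2n\nu}=\frac{\Delta^2}{16e^{3/4}\lambda\nu}\ge\frac{\Delta^2}{36\nu}.$$

Lemma 3 completes the proof. ∎
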